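# Sharp Margins for Homeomorphic Auto-Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A homeomorphic encoder onto a closed manifold $\mathcal M$ must have discontinuities. We ask how far from the data they can be kept, relative to the radius of the representation, and call this ratio the *margin*. Over all output dimensions and all architectures, the best margin $\rho(\mathcal M)$ satisfies
$$\frac12<\rho(\mathcal M)^2\le\frac12+\frac1{2\operatorname{cat}\mathcal M},$$
where $\operatorname{cat}$ is the Lusternik–Schnirelmann category. An explicit softmax layer gives the lower bound. The upper bound is attained exactly by round spheres and Veronese embeddings of projective spaces, although only continuity is assumed. In particular, the $3\times3$ rotation matrix is the unique representation of $SO(3)$ with the largest margin, $\sqrt{2/3}$. For manifolds of a given dimension, we also determine up to constant factors how many outputs a margin below $1/\sqrt2$ requires.

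## 1 Introduction

The pose of an object and the configuration of a robot arm are points of a known manifold $\mathcal M$. A network that recovers such a point outputs a vector in $\mathbb R^N$, and a designed map, the *head*, sends this vector to $\mathcal M$. De Haan and Falorsi (2018) showed that if the resulting encoder is a homeomorphism on the data, then it is discontinuous elsewhere. They offered the metric projection as a universal but impractical head, and suggested keeping the network output away from the discontinuities.

For $SO(3)$ several admissible heads are now in use (Zhou et al., 2019; Levinson et al., 2020; Peretroukhin et al., 2020). Experiments tend to favour a $3\times 3$ output followed by an SVD (Brégier, 2021; Geist et al., 2024). These comparisons concern particular constructions. They leave open whether some other representation, perhaps with many more outputs, leaves more room for error.

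We measure this room by the margin, the largest relative perturbation of the output under which the head stays continuous. We prove three things.

1. Every closed manifold has an explicit encoder with margin above $1/\sqrt2$, and no larger constant works for all manifolds (Theorems 2 and 5). The metric projection cannot provide this guarantee (Remark 6).
2. Category bounds the margin, and the encoders that attain the bound can be classified (Theorem 9). This singles out the rotation matrix among all continuous representations of $SO(3)$ (Theorem 14).
3. For manifolds of a given dimension, a fixed margin below $1/\sqrt2$ costs a number of outputs logarithmic in the combinatorial complexity of $\mathcal M$ (Theorems 8 and 12). If $k$ joints must also be decoded accurately, the cost is $\Theta(k\log k)$ (Theorem 13).

Before normalisation, the best margin of a given embedding is the *retraction thickness* of Gromov and Guth (2012). They estimate it in a fixed ambient dimension, with constants depending on that dimension. The closest sharp results concern the normal curvature of smooth immersions in a ball. Petrunin (2024b) proved that Veronese embeddings minimise it for projective planes, using the same regular simplex obstruction that appears below. Chow and Wan (2026b) proved this for $\mathbb{RP}^3$, and Chow and Wan (2026a) treat complex and quaternionic spaces under additional hypotheses. Mendes (2025) characterises the same embeddings by diameter and focal radius. A large margin gives no curvature bound, or even differentiability, so these results do not apply to encoders. In our equality case smoothness is a conclusion.

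## 2 The discontinuities are close to the data

Throughout, $\mathcal M$ is a closed connected smooth manifold of dimension $d\ge1$. For $X\subset\mathbb R^N$, let $U_r(X)$ be its open $r$-neighbourhood.

A *representation* of $\mathcal M$ is a continuous map $j:\mathcal M\to\mathbb R^N$ together with any map $\phi:\mathbb R^N\to\mathcal M$ such that $\phi\circ j=\mathrm{id}$. Thus $j(x)$ is the network output on the datum with latent value $x$, and $\phi$ is the head. Let $R(j)$ be the radius of the smallest closed ball containing $j(\mathcal M)$. The *margin* is
$$\rho(j,\phi)=\frac{\sup\{r:\phi\text{ is continuous on }U_r(j(\mathcal M))\}}{R(j)}.$$
We write $\rho(\mathcal M)$ for its supremum over all $N$, $j$ and $\phi$. A representation is *normalised* if the smallest ball is the unit ball. In that case $\phi$ is continuous on $U_{\rho(j,\phi)}(j(\mathcal M))$.

The category $\operatorname{cat}\mathcal M$ is the least $m$ such that $\mathcal M$ is covered by $m+1$ open sets, each contractible within $\mathcal M$. It lies between $1$ and $d$. It equals $1$ for spheres, and $m$ for the torus $T^m$ and for the projective spaces $\mathbb{FP}^m$. Put
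$$b_m=\sqrt{\frac{m+1}{2m}}.$$

Let $X\subset\mathbb R^N$ be compact and connected. A subset of $U_r(X)$ is *inessential* if its inclusion into $U_r(X)$ is null-homotopic. We say that $X$ satisfies $\mathrm C(m,r)$ if it is not covered by $m$ relatively open inessential subsets.

**Lemma 1.**
*(a) If $(j,\phi)$ is a representation and $\phi$ is continuous on $U_r(j(\mathcal M))$, then $j(\mathcal M)$ satisfies $\mathrm C(\operatorname{cat}\mathcal M,r)$.*

*(b) For $x\in X$, the set $A_x=\{y\in X:|x-y|<2r\}$ is inessential. Hence, if $X$ satisfies $\mathrm C(m,r)$, then for any $m$ or fewer points of $X$ there is a point of $X$ at distance at least $2r$ from all of them.*

*Proof.* (a) If $A\subset j(\mathcal M)$ is inessential, composing its null-homotopy with $\phi$ contracts $j^{-1}(A)$ within $\mathcal M$.

(b) For $y\in A_x$, every point of the segment $[x,y]$ is at distance less than $r$ from an endpoint. These segments contract $A_x$ within $U_r(X)$. So $m$ such sets cannot cover $X$. ∎

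**Theorem 2.** *Every representation of $\mathcal M$ has margin at most $b_m$, where $m=\operatorname{cat}\mathcal M$.*

*Proof.* Normalise, and suppose $\phi$ is continuous on $U_r(j(\mathcal M))$. By Lemma 1 we can successively choose $x_0,\dots,x_m\in j(\mathcal M)$ with mutual distances at least $2r$. The classical simplex inequality reads
$$2m(m+1)r^2\le\sum_{a<b}|x_a-x_b|^2=(m+1)\sum_a|x_a|^2-\Big|\sum_ax_a\Big|^2\le(m+1)^2.\tag{1}$$
Thus $r\le b_m$. ∎

The proof only needs $\phi\circ j$ to be homotopic to the identity, so the bound also holds for approximate encoders. Since the head is arbitrary, we may also take it to be the entire encoder.

**Corollary 3.** *Let the data manifold $X\subset\mathbb R^n$ lie in a ball of radius $R$. Let $\psi:\mathbb R^n\to\mathcal M$ restrict to a homeomorphism on $X$. Then the distance from $X$ to the discontinuities of $\psi$ is at most $b_{\operatorname{cat}\mathcal M}R$.*

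*Proof.* Apply Theorem 2 to $j=(\psi|_X)^{-1}$ and $\phi=\psi$. ∎

## 3 Existence of an encoder with large margin

### 3.1 Spheres and projective spaces

A *Veronese manifold of order $1$* is a round sphere of positive dimension. For $m\ge2$, consider the Hermitian projection matrices of rank one and size $m+1$ over $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, or over the octonions when $m=2$. With the Frobenius norm they form an embedded $\mathbb{FP}^m$. Any similar copy of this set in a Euclidean space is a *Veronese manifold of order $m$*.

We use two known facts (Little, 1976; Sakamoto, 1977; see also Petrunin, 2024b, §3).

- **(V1)** In a Veronese manifold of order $m$ and circumradius $1$, every geodesic is a planar circle of radius $b_m$. The largest subsets with all mutual distances $2b_m$ have $m+1$ points.
- **(V2)** If all geodesics of a closed connected smooth submanifold of Euclidean space are planar circles of the same radius, then it is a Veronese manifold.

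**Lemma 4.** *Let $X$ be compact, and suppose any two of its points lie on a circle of radius $r$ contained in $X$. Then the metric projection $\pi$ onto $X$ is single-valued and continuous on $U_r(X)$. If $x\in X$ and $|y-x|<r$, then $x$ and $\pi(y)$ are less than a quarter turn apart on any such circle through them.*

*Proof.* Let $y\in U_r(X)$. Let $\gamma$ be a circle of radius $r$ in $X$, with centre $c$, such that $\gamma(0)$ is a nearest point of $X$ to $y$. Then
$$|y-\gamma(\theta)|^2=A-B\cos\theta,\qquad A=r^2+|y-c|^2\ge r^2,\qquad A-B<r^2.$$
So $B>0$, no other point of the circle is as close to $y$, and $|y-\gamma(\theta)|<r$ forces $\cos\theta>0$. Such circles cover $X$, so the nearest point is unique. Continuity follows from uniqueness and compactness. ∎

By (V1), a Veronese manifold of order $m$ with its metric projection has margin $b_m$. Theorem 2 is therefore sharp for every value of the category.

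### 3.2 A universal head

For general $\mathcal M$ we use a heat map together with a residual, in the manner of bin-and-delta pose estimators (Mahendran et al., 2018). The key fact is that after a perturbation of norm below $1/\sqrt2$, most of the energy of a unit heat map still lies on its original support. A majority vote can therefore locate that support.

Embed $\mathcal M$ smoothly in $\mathbb R^n$. Let $\pi$ select a nearest point of $\mathcal M$; it is smooth on some tube $U_\tau(\mathcal M)$. Fix $0<\delta<\tau/9$, and points $v_1,\dots,v_V\in\mathcal M$ whose open $\delta$-balls cover $\mathcal M$. Choose smooth functions $\chi_a\ge0$ on $\mathcal M$ that vanish outside these balls and satisfy $\sum_a\chi_a^2=1$. For $y\in\mathbb R^V$ put
$$s_b(y)=\sum_{a:\,|v_a-v_b|<2\delta}y_a^2-\sum_{a:\,|v_a-v_b|\ge2\delta}y_a^2,\qquad \mu(y)=\frac{\sum_be^{Ts_b(y)}v_b}{\sum_be^{Ts_b(y)}}.$$
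Let $\kappa:\mathbb R^n\to B(0,5\delta)$ be smooth and equal to the identity on $B(0,4\delta)$. For parameters $T,\eta>0$ define
$$j(x)=\Big(\chi(x),\ \eta\big(x-\mu(\chi(x))\big)\Big),\qquad \phi(y,w)=\pi\big(\mu(y)+\kappa(w/\eta)\big).\tag{2}$$

**Theorem 5.** *For suitable $T$ and $\eta$, the maps (2) form a representation, and there is $t>R(j)/\sqrt2$ such that:*

- *$\phi$ is smooth on $U_t(j(\mathcal M))$;*
- *$|\phi(z)-x|<18\delta$ whenever $|z-j(x)|<t$.*

*In particular $\rho(\mathcal M)>1/\sqrt2$.*

*Proof.* Fix $t$ with $\sqrt{(1-1/V)/2}<t<1/\sqrt2$, and put $\lambda=1-\sqrt2\,t>0$. Suppose $|y-\chi(x)|<t$. Let $S=\{a:|v_a-x|<\delta\}$, which is non-empty. Split $y=y'+y''$ into its coordinates inside and outside $S$. Since $\chi(x)$ is a unit vector supported in $S$,
$$|y'|-|y''|\ge1-|y'-\chi(x)|-|y''|\ge1-\sqrt2\,|y-\chi(x)|\ge\lambda.$$
Hence $|y'|^2-|y''|^2\ge\lambda^2$.

If $b\in S$, all indices of $S$ enter $s_b$ with a plus sign, so $s_b(y)\ge\lambda^2$. If $|v_b-x|\ge3\delta$, they all enter with a minus sign, so $s_b(y)\le-\lambda^2$. Indices of the second kind thus have total softmax weight at most $Ve^{-2T\lambda^2}$. Choose $T$ with $Ve^{-2T\lambda^2}\operatorname{diam}\mathcal M<\delta$. Then $|\mu(y)-x|<4\delta$.

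Taking $y=\chi(x)$ shows that $\kappa$ fixes the residual, so $\phi(j(x))=x$. If $|(y,w)-j(x)|<t$, the argument of $\pi$ in (2) is within $9\delta<\tau$ of $x$. This gives smoothness and the error bound.

Finally, $\sum_a\chi_a\ge1$, so the squared distance from $\chi(x)$ to $(1/V,\dots,1/V)$ is at most $1-1/V$. Therefore $R(j)^2\le1-1/V+16\eta^2\delta^2$, which is less than $2t^2$ for small $\eta$. ∎

Within the margin, (2) evaluates $\pi$ only on a tube that can be made as thin as we like, so no global nearest-point problem arises. Since $\operatorname{cat}T^d=d$, Theorem 2 shows that $1/\sqrt2$ is the best constant valid for all manifolds.

**Remark 6.** The margin of the metric projection onto a smooth embedding is its reach divided by its circumradius. Every smooth $T^d$ in a unit ball has normal curvature at least $\sqrt{3d/(d+2)}$ somewhere (Petrunin, 2024a). The metric projection therefore has margin at most $\sqrt{(d+2)/(3d)}$. For $d\ge4$, the head (2) beats it for every smooth embedding of $T^d$.

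### 3.3 Reducing the number of outputs

The head (2) uses one output per bin. Just below the margin $1/\sqrt2$, logarithmically many outputs suffice. We use the random Fourier features and net argument of Rahimi and Recht (2007). For the rest of this section, fix $0<r<1/\sqrt2$ and put $\varepsilon=(1-2r^2)/8$.

**Lemma 7.** *Let $K\subset\mathbb R^V$ be compact and let $a>0$. Let $P\subset K$ be finite, with every point of $K$ within $\ell_1$-distance $a\varepsilon^2$ of $P$. Put $s=1+\lceil4\varepsilon^{-2}\log|P|\rceil$. Then there are $r'>r$ and continuous maps $F:K\to S^{2s-1}$ and $\mu:U_{r'}(F(K))\to\mathbb R^V$ such that*
$$|y-F(p)|<r'\ \Longrightarrow\ \|\mu(y)-p\|_\infty<a.$$

*Proof.* Let $\Lambda=1/(a\varepsilon)$. Draw $\omega_1,\dots,\omega_s$ independently and uniformly from $[-\Lambda,\Lambda]^V$, and set
$$F(p)=s^{-1/2}\big(\cos\langle\omega_l,p\rangle,\ \sin\langle\omega_l,p\rangle\big)_{l\le s}.$$
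Then $|F(p)-F(q)|\le\Lambda\|p-q\|_1$.

The inner product $\langle F(p),F(q)\rangle$ is an average of $s$ independent variables in $[-1,1]$. Its mean is $\prod_v\operatorname{sinc}(\Lambda(p_v-q_v))$, where $\operatorname{sinc}u=\sin u/u$. If $\|p-q\|_\infty\ge a/2$, this mean is at most $2\varepsilon$. By Hoeffding's inequality the inner product then exceeds $3\varepsilon$ with probability at most $e^{-s\varepsilon^2/2}<|P|^{-2}$. Fix a draw for which this happens for no such pair in $P$.

Now let $p,q\in K$ satisfy $\|p-q\|_\infty\ge a$. Moving each to its nearest point of $P$ keeps them $a/2$ apart and moves each image by at most $\varepsilon$. Hence $\langle F(p),F(q)\rangle\le5\varepsilon$. This means $|F(p)-F(q)|\ge2r'$, where $r'^2=\frac12-\frac52\varepsilon>r^2$.

Take a locally finite partition of unity $(\lambda_q)_{q\in K}$ on $U_{r'}(F(K))$ subordinate to the balls $B(F(q),r')$, and put $\mu(y)=\sum_q\lambda_q(y)q$. If $|y-F(p)|<r'$, every $q$ that contributes to this sum has $\|p-q\|_\infty<a$. ∎

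A complex $K$ *dominates* $\mathcal M$ if there are continuous maps $\alpha:\mathcal M\to K$ and $\beta:K\to\mathcal M$ with $\beta\alpha\simeq\mathrm{id}$. Let $\Delta(\mathcal M)$ be the least number of simplices in a simplicial complex dominating $\mathcal M$. It lies between the sum of the Betti numbers and the size of any triangulation. Let $N_r(\mathcal M)$ be the least $N$ for which $\mathcal M$ has a representation in $\mathbb R^N$ with margin at least $r$.

**Theorem 8.** *There is an absolute constant $C$ such that*
$$N_r(\mathcal M)\le C\varepsilon^{-2}\big(\log\Delta(\mathcal M)+d\log(d/\varepsilon)\big).$$

*Proof.* Take $K,\alpha,\beta$ with $\Delta=\Delta(\mathcal M)$ simplices. By cellular approximation we may assume $\dim K\le d$. Place $K$ in $\mathbb R^V$ by barycentric coordinates, and put $a=1/(2(d+1))$.

Let $P$ consist of the points of $K$ with coordinates in $\frac1q\mathbb Z$, where $q=\lceil(d+1)/(a\varepsilon^2)\rceil$. Rounding shows that $P$ meets the hypothesis of Lemma 7, and $|P|\le\Delta(q+1)^d$. Let $F,\mu,r',s$ be given by that lemma.

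Suppose $|y-F(p)|<r'$. The vector with coordinates $\max(\mu_v(y)-a,0)$ vanishes wherever $p$ does. It is non-zero, because some coordinate of $p$ is at least $2a$. Dividing by the sum of its coordinates gives a point $g(y)$ in the smallest simplex containing $p$. So $g:U_{r'}(F(K))\to K$ is continuous, and $gF\simeq\mathrm{id}$ along straight lines. Hence $\beta gF\alpha\simeq\mathrm{id}$.

We turn this homotopy inverse into an exact one, as Gromov and Guth (2012) also do. Let $e:\mathcal M\to\mathbb R^{2d+1}$ be an embedding and put $j=(F\alpha,\eta e)$. Then $j$ embeds $\mathcal M$ as a closed subset of $W=U_{r'}(F(K))\times\mathbb R^{2d+1}$, and $W$ contains $U_{r'}(j(\mathcal M))$. On $j(\mathcal M)$, the map $j^{-1}$ is homotopic to $(y,w)\mapsto\beta g(y)$, which is defined on all of $W$.

Borsuk's homotopy extension theorem states that a map from a closed subset of a metric space to a manifold extends if a homotopic map does. So $j^{-1}$ extends to a continuous $\phi:W\to\mathcal M$. Define $\phi$ arbitrarily elsewhere. For small $\eta$ the margin is at least $r$, and the dimension $2s+2d+1$ obeys the stated bound. ∎

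## 4 Constraints on an encoder with large margin

### 4.1 Encoders that attain the bound

When (1) is an equality, the image of the representation becomes a transition probability space in the sense of Mielnik (1968). We show that the topological hypothesis makes its lines round spheres. These spheres produce ambient reflections of the kind studied by Ferus (1980), and the reflections give smoothness.

We need one elementary observation.

**(N)** *A compact inessential set $A\subset U_r(X)$ has a compact inessential neighbourhood in $\mathbb R^N$.*

Indeed, by Tietze's theorem the null-homotopy of $A$ extends to a map $\mathbb R^N\times[0,1]\to\mathbb R^N$ that starts at the identity and ends at a constant. By compactness it takes values in $U_r(X)$ near $A\times[0,1]$.

**Theorem 9.** *Let $m\ge1$, and let $X$ be a compact connected subset of the closed unit ball of $\mathbb R^N$ that satisfies $\mathrm C(m,b_m)$. Then $X$ is a Veronese manifold of order $m$ and circumradius $1$.*

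*Proof.* Write $r=b_m$ and $U=U_r(X)$. The set $U$ is open and connected, hence path connected.

*Step 1: frames.* Call two points of $X$ *opposite* if their distance is at least $2r$. A *frame* is a family of $m+1$ pairwise opposite points. By Lemma 1(b), every smaller pairwise opposite family extends to a frame.

For a frame, both inequalities in (1) are equalities. So its points are unit vectors, their sum is zero, and their mutual distances are exactly $2r$. It follows that $X$ lies on the unit sphere and has diameter $2r$. Equivalently,
$$-\tfrac1m\le\langle x,y\rangle\le1\qquad(x,y\in X),\tag{3}$$
with equality on the left precisely for opposite points.

*Step 2: any two points of $X$ lie on a circle of radius $r$ in $X$.* Let $x\ne y$. Choose $z_1,\dots,z_{m-1}$ successively, with $z_i$ opposite to $x,y,z_1,\dots,z_{i-1}$. This list has at most $m$ points, so Lemma 1(b) applies. Put
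$$L=\{w\in X:w\text{ is opposite to every }z_i\},\qquad c=-\tfrac12\sum_iz_i.$$
When $m=1$, this means $L=X$ and $c=0$. The set $L$ is compact and contains $x$ and $y$.

For $w\in L$, complete $w,z_1,\dots,z_{m-1}$ to a frame. Since a frame sums to zero, the missing point is $2c-w$. Hence $2c-w\in L$ and $|w-c|=r$. Let $E$ be the linear span of $L-c$, and let $S$ be the sphere of radius $r$ about $c$ in $c+E$. Then $L\subset S$.

The set $L$ is not inessential. Otherwise, by (N), a relatively open neighbourhood of $L$ would be inessential. Together with $A_{z_1},\dots,A_{z_{m-1}}$ it would cover $X$, contrary to $\mathrm C(m,r)$. Finite sets are inessential, so $\dim E\ge2$.

We claim that $L=S$. The set $L-c$ is compact, symmetric and spans $E$, so
$$h=\min_{v\in E,\ |v|=1}\ \max_{w\in L}\ \langle w-c,v\rangle$$
lies in $(0,r]$. For a unit vector $v\in E$ and a maximising $w$, we have $|c+hv-w|^2\le r^2-h^2<r^2$. Thus the whole sphere $S_h$ of radius $h$ about $c$ in $c+E$ lies in $U$.

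Move $L$ radially into $S_h$. Each point travels a distance $r-h<r$, so this homotopy stays in $U$. If $L\ne S$, the image misses a point of $S_h$ and can be contracted within $S_h$. This would make $L$ inessential. So $L=S$, and a great circle of $S$ passes through $x$ and $y$.

*Step 3: $X$ is a smooth submanifold.* For $x\in X$, let $W_x$ be the linear span of $x$ and all points opposite to $x$. Let $\sigma_x\in O(N)$ act as $+1$ on $W_x$ and as $-1$ on $W_x^\perp$.

By (3), the function $\langle x,\cdot\rangle$ on $X$ is maximal at $x$. For $z$ opposite to $x$, the function $\langle z,\cdot\rangle$ is minimal at $x$. Therefore
$$\text{every differentiable curve in }X\text{ through }x\text{ has velocity in }W_x^\perp\text{ at }x.\tag{4}$$

Let $\gamma(\theta)=c+\cos\theta\,(x-c)+\sin\theta\;u$ be any circle of radius $r$ in $X$ through $x$. The point $\gamma(\pi)$ is opposite to $x$, so $c=\frac12(x+\gamma(\pi))\in W_x$. By (4), $u\in W_x^\perp$. Hence
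$$\sigma_x\gamma(\theta)=\gamma(-\theta).$$
By Step 2 these circles cover $X$, so $\sigma_xX=X$. Moreover, any two points of $X$ are exchanged by the reflection at the midpoint of a circular arc joining them. The compact Lie group $\{g\in O(N):gX=X\}$ thus acts transitively on $X$. As an orbit of this group, $X$ is a closed smooth submanifold.

*Step 4: identification.* For a circle $\gamma$ as above, $\gamma''(0)=c-x$ lies in $W_x$, which is normal to $X$ by (4). The same argument applies at every point of $\gamma$, so $\gamma$ is a geodesic.

Conversely, follow any geodesic from $x$ for a short time to a point $y$. The shorter arc of a circle from Step 2 is a geodesic from $x$ to $y$ of length at most $\frac\pi2|x-y|$. When both lengths are below the injectivity radius, the two geodesics coincide. So all geodesics of $X$ are circles of radius $r$.

By (V2), $X$ is a Veronese manifold. It has $m+1$ points at mutual distance $2r$. It does not have $m+2$, by (1) and $b_{m+1}<b_m$. By (V1), its order is $m$ and its circumradius is $1$. ∎

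**Corollary 10.** *An embedding $j:\mathcal M\to\mathbb R^N$ admits a head with margin $b_{\operatorname{cat}\mathcal M}$ if and only if $j(\mathcal M)$ is a Veronese manifold.*

*Proof.* Necessity follows from Lemma 1(a) and Theorem 9. Sufficiency follows from (V1) and Lemma 4. ∎

### 4.2 The necessary number of outputs

The lower bounds use the deformation of Federer and Fleming (1960), with the dependence on $N$ made explicit.

**Lemma 11.** *Let $Y$ be a compact polyhedron of dimension at most $k$, let $J$ map $Y$ continuously into the unit ball of $\mathbb R^N$, and let $0<r\le1$. Then there is a cubical complex $Q\subset U_r(J(Y))$ with the following properties.*

- *It has dimension at most $k$, side length $r/(2\sqrt N)$, and at most $(40/r)^N$ faces.*
- *There is a continuous $J':Y\to Q$ with $|J-J'|\le2r/3$.*

*Proof.* Approximate $J$ within $r/6$ by a piecewise linear map into the unit ball. Take all cubes of the grid of side $r/(2\sqrt N)$ that meet its image. They have diameter $r/2$, so they lie in $U_r(J(Y))$ and in the ball of radius $3/2$.

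The unit ball has volume at most $(2\pi e/N)^{N/2}$, so there are at most $(3\sqrt{2\pi e}/r)^N$ such cubes. Each has $3^N$ faces, and $9\sqrt{2\pi e}<40$. Let $Q$ be the $k$-skeleton of their union.

For $l=N,N-1,\dots,k+1$, project the image inside each $l$-face radially onto the boundary of that face, from an interior point that the image misses. Such a point exists, since a Lipschitz image of $Y$ has $l$-dimensional measure zero. Throughout this process every point stays in one closed cube, so it moves by at most $r/2$. ∎

**Theorem 12.** *For $0<r<1/\sqrt2$,*
$$N_r(\mathcal M)\ge\frac{\log\Delta(\mathcal M)-d\log(4d)}{\log(40/r)}.$$

*Proof.* Apply Lemma 11 with $k=d$ and $J=j$, for a normalised representation of margin at least $r$. The straight homotopy from $j$ to $J'$ stays in $U_r(j(\mathcal M))$. So $\phi|_Q\circ J'\simeq\mathrm{id}$, and $Q$ dominates $\mathcal M$.

A simplex of the barycentric subdivision of $Q$ is a chain of faces. At most $2^d\cdot2^dd!\le(4d)^d$ chains end at a given face. Hence $\Delta(\mathcal M)\le(4d)^d(40/r)^N$. ∎

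For fixed $d$ and $r$, Theorems 8 and 12 give $N_r(\mathcal M)=\Theta(\log\Delta(\mathcal M))$. For example, an orientable surface of genus $g$ embeds in $\mathbb R^3$, but a fixed margin requires $\Theta(\log g)$ outputs.

We now add an accuracy requirement, which is natural for a body with $k$ joints.

**Theorem 13.** *Fix a smooth embedding $\mathcal M\subset\mathbb R^n$, a number $0<r<1/\sqrt2$, and $0<\delta<\frac12\operatorname{diam}\mathcal M$. Consider normalised representations of $\mathcal M^k$ with margin at least $r$ such that*
$$|y-j(x)|<r\ \Longrightarrow\ |\phi_i(y)-x_i|\le\delta\quad\text{for all }i\le k.\tag{5}$$
*Their least output dimension is $\Theta(k\log k)$ as $k\to\infty$. The lower bound uses only (5) and the continuity of $j$.*

*Proof. Upper bound.* Let $\tau$ be as in Section 3.2, and choose $a>0$ with $4a\sqrt n<\min(\delta,\tau)$. Apply Lemma 7 to $K=\mathcal M^k\subset\mathbb R^{nk}$. For $P$ take a product of $\ell_1$-nets of $\mathcal M$ at scale $a\varepsilon^2/k$, so that $\log|P|=O(k\log k)$.

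Use formula (2) with $F$ in place of $\chi$ and with $\mu$ from Lemma 7. Let $\kappa$ clip each coordinate to $[-a,a]$, and apply $\pi$ to each factor. Then $\phi\circ j=\mathrm{id}$. For inputs within $r'$ of $j(x)$, the $i$-th argument of $\pi$ is within $2a\sqrt n$ of $x_i$. So $\phi$ is continuous there and has error at most $\delta$ in each factor. For small $\eta$ we have $r'/R(j)\ge r$.

*Lower bound.* Choose a path $\ell:[0,1]\to\mathcal M$ whose endpoints are more than $2\delta$ apart. Put $J(t)=j(\ell(t_1),\dots,\ell(t_k))$ for $t\in[0,1]^k$. Let $D_i^0$ and $D_i^1$ be the images of the faces $t_i=0$ and $t_i=1$. Applying (5) to midpoints shows that $\operatorname{dist}(D_i^0,D_i^1)\ge2r$.

Define $g:\mathbb R^N\to\mathbb R^k$ by $g_i=\operatorname{dist}(\cdot,D_i^0)$, and take $Q$ and $J'$ from Lemma 11. Then $g_iJ'\le2r/3$ on the face $t_i=0$, and $g_iJ'\ge4r/3$ on the face $t_i=1$. By the Poincaré–Miranda theorem, $g(Q)$ contains $[2r/3,4r/3]^k$. Since $g$ is Lipschitz, this forces $N\ge k$.

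Each $g_i$ is $1$-Lipschitz, so by Hadamard's inequality the Jacobian of $g$ on each $k$-face is at most $1$ almost everywhere. Comparing volumes gives
$$\Big(\frac{2r}3\Big)^k\le\Big(\frac{40}r\Big)^N\Big(\frac r{2\sqrt N}\Big)^k.$$
Therefore $N\log(40/r)\ge\frac k2\log N\ge\frac k2\log k$. ∎

A discontinuous code achieves (5) with $O(k)$ outputs: quantise each joint, and assign nearly orthogonal unit vectors to the $e^{O(k)}$ outcomes. The factor $\log k$ is thus the price of continuity.

## 5 Application to $SO(3)$

We have $SO(3)\cong\mathbb{RP}^3$, so its category is $3$. For unit quaternions $q,q'$, the corresponding rotation matrices satisfy
$$\langle\mathbf R_q,\mathbf R_{q'}\rangle=4\langle q,q'\rangle^2-1=4\big\langle qq^\top-\tfrac14I,\ q'q'^\top-\tfrac14I\big\rangle.$$
Thus $SO(3)\subset\mathbb R^{3\times3}$ is the real Veronese manifold of order $3$. It has circumradius $\sqrt3$ and spans nine dimensions. Its geodesics are circles of radius $\sqrt2$, parametrised by the rotation angle.

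**Theorem 14.** *We have $\rho(SO(3))=\sqrt{2/3}$. A representation attaining this margin has $j=S\circ f$, where $f$ is a homeomorphism of $SO(3)$ and $S:\mathbb R^{3\times3}\to\mathbb R^N$ is a similarity onto its image.*

*For fixed $N$, if the margins of normalised representations tend to $\sqrt{2/3}$, then their images approach isometric copies of $SO(3)/\sqrt3$ in Hausdorff distance. In particular, the supremum of the margins with $N\le8$ is strictly less than $\sqrt{2/3}$.*

*Proof.* The first paragraph follows from Theorem 2 and Corollary 10.

For the second, let $(j_k,\phi_k)$ be normalised, with images $X_k\subset\mathbb R^N$ and margins $r_k\to b_3$. Every subsequence of $(X_k)$ has a further subsequence converging to a compact connected set $X$. It suffices to identify $X$.

Suppose $X$ is covered by three relatively open sets that are inessential in $U_{b_3}(X)$. Shrink them to a compact cover and apply (N). For large $k$, the interiors of the resulting neighbourhoods cover $X_k$, and the compact images of their null-homotopies lie in $U_{r_k}(X_k)$. This contradicts Lemma 1(a). By Theorem 9, $X$ is a Veronese $\mathbb{RP}^3$, $\mathbb{CP}^3$ or $\mathbb{HP}^3$.

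For large $k$ we have $X\subset U_{r_k}(X_k)$, and $j_k$ is homotopic within this neighbourhood to its metric projection onto $X$. So $X$ dominates $SO(3)$ and is not simply connected. This leaves $\mathbb{RP}^3$, which needs $N\ge9$. ∎

We now go through the usual candidates. The exponential map, quaternion and axis-angle heads admit no continuous $j$ (de Haan and Falorsi, 2018).

**Basis.** Here $j(\mathbf R)$ consists of the first two columns, and $\phi$ is Gram–Schmidt. The radius is $\sqrt2$. The head is continuous on matrices of rank two. The nearest matrices of lower rank are at distance $1$, and they include the discontinuity $(e_1,0)$. The margin is $1/\sqrt2\approx0.707$, which Theorem 5 exceeds for every manifold.

**SVD.** This head is the metric projection onto $SO(3)$. It has the optimal margin $\sqrt{2/3}\approx0.816$. By Lemma 4, any perturbation within the margin changes the decoded rotation by less than $90^\circ$. The eigenvector head on symmetric $4\times4$ matrices is, up to sign, the metric projection onto $\{qq^\top\}$. It is the same optimum in other coordinates.

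**Higher-dimensional rotations.** The matrix group $SO(n)$ has circumradius $\sqrt n$ and contains a non-contractible circle of radius $\sqrt2$. No head is continuous on the disc that this circle bounds, so the margin is at most $\sqrt{2/n}$. By Theorem 5, matrices are not optimal for any $n\ge4$.

**Symmetric objects.** Let $\Gamma\subset SO(3)$ be finite and non-trivial. A closed $3$-manifold whose fundamental group is not free has category $3$ (Gómez-Larrañaga and González-Acuña, 1992). Hence $1/\sqrt2<\rho(SO(3)/\Gamma)\le\sqrt{2/3}$. By Corollary 10, no representation attains the upper value.

**Two-joint arms.** The usual sine and cosine encoding of $T^2$ has margin $1/\sqrt2$. We show that the optimum is $\rho(T^2)=\sqrt{2/3}$, which is strictly below the category bound $b_2$.

For the lower bound, encode $(\alpha,\beta)$ by the rotation $\mathbf R=\mathbf R_z(\alpha)\mathbf R_x(\beta)$. Then $\mathbf Re_1\perp e_3$. If $|y-\mathbf R|<\sqrt2$, the SVD head returns a rotation $\mathbf R'$ less than $90^\circ$ from $\mathbf R$, so $|\mathbf R'_{31}|<1$. The pairs $(\mathbf R'_{11},\mathbf R'_{21})$ and $(\mathbf R'_{33},\mathbf R'_{32})$ are then non-zero. Their arguments define a head with margin at least $\sqrt{2/3}$.

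For the upper bound, take a normalised representation with margin $r>0$. For $1\le a<b\le4$ let
$$O_{ab}=\{x\in(T^2)^4:|j(x_a)-j(x_b)|<2r\}.$$
On $O_{ab}$, the $a$-th and $b$-th projections are homotopic through $\phi((1-t)j(x_a)+tj(x_b))$. Let $u,v$ be a basis of $H^1(T^2;\mathbb R)$, and write $u_a,v_a$ for their pull-backs by the $a$-th projection. Then $u_a-u_b$ and $v_a-v_b$ vanish on $O_{ab}$. If the six open sets covered $(T^2)^4$, the cup product
$$(u_1-u_2)(u_2-u_3)(u_3-u_4)(v_1-v_3)(v_1-v_4)(v_2-v_4)$$
would vanish. It does not, because its factors are linearly independent elements of degree one in an exterior algebra. So $j(T^2)$ has four points at mutual distance at least $2r$, and (1) gives $r\le b_3$.

## 6 Conclusions and future work

The discontinuities of a homeomorphic encoder can always be kept at relative distance more than $1/\sqrt2$ from the encoded data. Category limits any further gain, and only Veronese manifolds reach that limit. For rotations, the optimal margin needs nine outputs, and further outputs cannot improve it.

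The margin is a worst-case criterion and does not describe the dynamics of training. The exact value of $\rho(\mathcal M)$ remains open for higher tori and for $SO(3)/\Gamma$. We also do not know whether $\mathcal M^k$ admits a fixed margin with $O(k)$ outputs once the accuracy condition (5) is dropped.
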